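# Localizing Connected Activations on Any Bounded-Degree Graph using Adaptive Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every bounded-degree graph and up to logarithmic factors, the signal-to-noise ratio at which adaptive compressive measurements can localize a connected cluster of at least $k$ active vertices. With $n$ vertices and sensing budget $m$, the threshold is $\sqrt{(1+n/k^2+W_k)/m}$, where $W_k$ is a graph parameter defined through effective conductances. A polynomial-time procedure attains this threshold with polylogarithmically many measurements, and an information-theoretic lower bound matches it on each graph. On bounded-degree planar and minor-free graphs, every connected cluster of size $k\le n^{1/3}$ can be recovered exactly at the ratio $\frac1k\sqrt{n/m}$, whatever its shape. Expanders require $\sqrt{n/(km)}$, and lattices of dimension at least four have an intermediate regime.

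## 1 Introduction

Consider an unknown vector $\mathbf x=\mu\mathbf 1_{C^\star}\in\mathbb R^n$, observed through

$$y_i=a_i^T\mathbf x+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad \sum_i\|a_i\|^2\le m .$$

The noise is independent, and each $a_i$ may depend on the earlier observations. If $C^\star$ is an arbitrary sparse set, recovery becomes possible at a signal-to-noise ratio (SNR) $\mu/\sigma$ of about $\sqrt{n/m}$. Adaptivity changes only the logarithmic factors [3, 20].

Adaptivity gains much more when the support has structure. Sharp results are known for rectangles in a grid [5], rooted subtrees [22], and unions of intervals or stars [9]. Each of these analyses is tailored to its family of shapes.

Krishnamurthy, Sharpnack and Singh [18] considered arbitrary graphs and clusters with small cut size. Their procedures sense along a dendrogram. They reach SNR $\frac1k\sqrt{n/m}$ when a cluster of size $k$ is a block of the dendrogram, but one misaligned vertex brings the guarantee for the whole cluster back to $\sqrt{n/m}$. They showed that this is unavoidable for their class, which contains isolated vertices. They closed by asking for a precise characterization of the benefit of structure in a setting of intermediate generality, and for algorithms that attain it.

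We give such a characterization for *connected* clusters of arbitrary shape, a standard model in network anomaly detection and structured sparsity [4, 14]. Once one active vertex is known, the others can be traced at logarithmic energy per vertex. The main task is therefore *localization*, which here means finding one active vertex. Elementary arguments place its energy between $n/k^2$ and $n/k$, the cost of testing random vertices. We identify the correct value on every bounded-degree graph.

| Support | Necessary | Sufficient |
|---|---|---|
| Unstructured | $\sqrt{n/m}$ [3] | $\sqrt{n/m}$ [20] |
| Small square in a grid | $\frac1k\sqrt{n/m}$ [5] | $\frac1k\sqrt{n/m}$ [5] |
| Rooted subtree | $\sqrt{k/m}$ [22] | $\sqrt{k/m}$ [22] |
| Small cut size, worst case | $\sqrt{n/m}$ [18] | $\sqrt{n/m}$ [18] |
| Connected, size at least $k$ | $\sqrt{(k+n/k^2+W_k)/m}$ | $\sqrt{(k+n/k^2+W_k)/m}$ |

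*Table 1: SNR for adaptively recovering $k$ active vertices, omitting logarithms. The last row combines Theorem 3 and Corollary 4, whose hypotheses apply.*

| Graph | Energy $m\mu^2/\sigma^2$ for localization |
|---|---|
| Tree, planar, or minor-free | $1+n/k^2$ |
| Lattice of dimension $D\ge3$ | $n/k^2+(n/k)^{(D-2)/(D-1)}$ |
| Expander | $n/k$ |

*Table 2: Instantiations of Theorems 2 and 3, omitting logarithms.*

The parameter $W_k$ is an electrical relative of well-linked sets [11] and unbreakable sets [1, 12]. The upper bound replaces the dendrogram by a sequence of metrics, built from the bottom up in the spirit of expander hierarchies [13]. The lower bound constructs a random connected set with small covariance. It draws on the duality between vertex-weighted metrics and flows developed by Biswal, Lee and Rao [7].

## 2 Main Results

Let $G=(V,E)$ be a known connected graph with $n\ge2$ vertices and maximum degree $d$. We assume that

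$$C^\star\in\mathcal C_k=\{C\subseteq V:\ C\text{ is connected and }|C|\ge k\}.$$

The budget $m$ must be respected on every run. Put $L=\lceil\log_2n\rceil+1$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$, and $\tilde O,\tilde\Theta$ also hide fixed powers of $L$.

For functions on $V$ we write $w(S)=\sum_{v\in S}w(v)$ and $\|f\|_\omega^2=\sum_v\omega(v)f(v)^2$. Products of functions are pointwise. With $\mathcal L$ the Laplacian of $G$, define

$$\mathcal E(f)=f^T\mathcal Lf=\sum_{uv\in E}(f(u)-f(v))^2,\qquad |\nabla f|(v)=\Big(\sum_{u\sim v}(f(u)-f(v))^2\Big)^{1/2}.$$

The effective conductance $\operatorname{Cap}(A,B)$ is the minimum of $\mathcal E(f)$ over $f:V\to[0,1]$ with $f=1$ on $A$ and $f=0$ on $B$.

**Definition 1.** A weighting $\omega:V\to[0,1]$ is **$\lambda$-linked** if every partition $V=A\cup Z\cup B$ satisfies

$$\operatorname{Cap}(A,B)+\omega(Z)\ \ge\ \min\{\omega(A),\omega(B),\lambda\}.$$

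The **electrical width** of $G$ is

$$W_k=\sup\Big\{\lambda\ge0:\ \text{some $\lambda$-linked $\omega$ has }\sum_v\sqrt{\omega(v)}\ge k\lambda\Big\}.$$

We set $R_k=1+n/k^2+W_k$.

Clearly $W_k\le n/k$. Informally, a linked weighting marks a region with no electrical bottleneck. A connected set can spread through that region with density $\sqrt{\omega(v)}/\lambda$ while remaining hard to find.

### 2.1 Universal Guarantees

**Theorem 2.** There is a procedure that, given $G$, $k$ and $m$, outputs a vertex of $C^\star$ with probability at least $1-1/(10L)$ for every $C^\star\in\mathcal C_k$, provided that

$$\frac\mu\sigma\ \ge\ \operatorname{polylog}(n)\,\sqrt{\frac{R_k}{m}}.$$

It takes $O(L^7)$ measurements in at most $L$ adaptive rounds and uses polynomially many arithmetic operations.

The procedure does not need to know $\mu$, $\sigma$ or $W_k$. The next result shows that it cannot be substantially improved on any graph.

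**Theorem 3.** If a procedure outputs a vertex of $C^\star$ with probability at least $2/3$ for every $C^\star\in\mathcal C_k$, then

$$1+\frac{m\mu^2}{\sigma^2}\ \gtrsim\ \frac{R_k}{L^7}.$$

This lower bound places no limit on computation or on the number of measurements. We now pass from localization to recovery.

**Corollary 4.** Suppose $\mu$ is known.

(a) Energy $m\mu^2/\sigma^2=\tilde O(k+R_k)$ suffices to output $k$ active vertices with probability at least $1-1/(5L)$. When $|C^\star|=k$, this is exact recovery.

(b) Suppose $G$ has a spanning tree with at least $n/4$ leaves, and $32(d+2)\le k\le n/2$. Exact recovery of all connected $k$-sets with probability $2/3$ requires $m\mu^2/\sigma^2\gtrsim k+n/k^2$. For passive procedures it requires $m\mu^2/\sigma^2\gtrsim n$.

The hypothesis in (b) holds for square grids and for all graphs of minimum degree three [17]. On such graphs, $k+R_k$ is thus the threshold for recovering $k$ vertices of a cluster in $\mathcal C_k$.

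### 2.2 Graph-Specific Guarantees

**Proposition 5.** With constants that may also depend on $h$ and $D$:

(a) If $G$ has no $K_h$ minor, then $R_k=\tilde\Theta(1+n/k^2)$.

(b) If $G$ is the torus of dimension $D\ge3$ and side $n^{1/D}$, then $R_k=\tilde\Theta\big(n/k^2+(n/k)^{(D-2)/(D-1)}\big)$.

(c) If $\mathcal L$ has spectral gap $\lambda_2$, then $W_k\ge\frac nk\sqrt{\min\{1,\lambda_2/2\}}$. In particular $R_k=\Theta(n/k)$ on expanders.

On a minor-free graph, the best-case rate $\frac1k\sqrt{n/m}$ of [18] therefore holds for exact recovery of *every* connected cluster of size $k\le n^{1/3}$. The same is true of the three-dimensional torus. For $D\ge4$, the width exceeds both $n/k^2$ and $k$ throughout the range $n^{1/D}\ll k\ll n^{(D-2)/(2D-3)}$.

### 2.3 Constructing the Hierarchy

A weighting $\omega$ defines a pseudometric $\operatorname{dist}_\omega$, the shortest-path distance when edge $uv$ has length $\sqrt{\omega(u)}+\sqrt{\omega(v)}$. We build weightings $\omega_0\equiv1,\omega_1,\dots,\omega_T$ and sense from level $T$ downward. At level $i$ we hold a vertex at $\omega_i$-distance less than $1$ from $C^\star$. At level $0$ such a vertex is active.

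For nonzero $\omega$, put $\Omega=\operatorname{diag}(\omega)$ and define

$$H_\omega=\Omega(\mathcal L+\Omega)^{-1}\Omega,\qquad g_S=(\mathcal L+\Omega)^{-1}\Omega\mathbf 1_S .$$

We regard $H=H_\omega$ as a weighted graph on $V$, and write $H(X,Y)=\mathbf 1_X^TH\mathbf 1_Y$ and $H(\partial S)=H(S,V\setminus S)$. The function $g_S$ is a smoothed indicator of $S$. For $\omega=0$ we set $H=0$ and $g_V\equiv1$.

We need the following form of Räcke's theorem ([21]; see also [23, §15.2–15.3]). Given a weighted graph $H$ on a set $S\subseteq V$, one can compute in polynomial time a list of subsets of $S$, the fundamental cuts of a family of trees, with this property. Every $X\subseteq S$ is, up to complement, a symmetric difference of listed sets $Y_j$ with

$$\sum_jH(Y_j,S\setminus Y_j)\le\alpha\,H(X,S\setminus X),\qquad \alpha=O(L).\tag{1}$$

Take $\alpha$ to be a positive integer. Given $\lambda\ge1$, set

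$$T=\Big\lceil\frac{\log n}{\log L}\Big\rceil\le L-1,\quad \phi=\frac1{1100L^2},\quad K=\frac{5\alpha}{\phi},\quad \Lambda=K^2\lambda,\quad \theta_i=1+\frac iL .$$

Level $i$ carries a partition $\mathcal P_i$ of $V$ into blocks. With $H_i=H_{\omega_i}$, define

$$\psi_i(S)=\phi\min\{\omega_i(S),\Lambda\},\qquad \operatorname{rew}_i=\sum_{S\in\mathcal P_i}\psi_i(S),\qquad \operatorname{cut}_i=\frac12\sum_{S\in\mathcal P_i}H_i(\partial S).$$

A block is **large** if $\omega_i(S)\ge2\Lambda$. It is **sealed** if $H_i(\partial S)\le\Lambda$, and **leaky** otherwise. Let $I_i$ be the set of vertices $v$ that lie in a sealed block $S$ and have $g_S(v)\ge7/8$. The next weighting discards the old weight on these interiors and adds weight around them:

$$\omega_{i+1}=\min\Big\{1,\ \omega_i\mathbf 1_{V\setminus I_i}+64\sum_{S\text{ sealed}}|\nabla g_S|^2\Big\}.\tag{2}$$

> **Algorithm 1: Build$(i)$**
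> 1. Set $\mathcal P_i=\{V\}$.
> 2. While some large block $S$ has a listed set $Y$ with $\theta_iH_i(Y,S\setminus Y)<\min\{\psi_i(Y),\psi_i(S\setminus Y)\}$, split $S$ along $Y$.
> 3. If $i=T$, return. Otherwise compute $\omega_{i+1}$ by (2) and call Build$(i+1)$.
> 4. If $\operatorname{rew}_{i+1}\le\operatorname{rew}_i/L$, return. Otherwise replace each leaky block by its intersections with the blocks of $\mathcal P_{i+1}$, discard the levels above $i$, and go to step 2.

Appendix C assigns a nonnegative *probe* vector $w_S$ to each sealed block. It also gives a one-round routine Sense$(\omega,w)$ that returns a vertex.

> **Algorithm 2: Localize** (each call to Sense has budget $m/L$)
> 1. Set $v=\text{Sense}(\omega_T,\ \frac1k\mathbf 1+\sqrt{\omega_T})$.
> 2. For $i=T-1,\dots,0$: if some $u\in I_i$ has $\operatorname{dist}_{\omega_{i+1}}(v,u)<1$, let $S\in\mathcal P_i$ contain $u$ and set $v=\text{Sense}(\omega_i,w_S)$.
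> 3. Output $v$.

## 3 Conclusion

For connected clusters, the value of structure in adaptive compressive sensing is determined by one electrical parameter of the graph. A single efficient procedure is optimal up to logarithmic factors on all bounded-degree graphs.

Three limitations remain. The logarithmic factors are large, and we have not evaluated the procedure empirically. The constants depend on the maximum degree. Finally, the hard clusters in Theorem 3 may have more than $k$ vertices. When the size is promised to be exactly $k$, our recovery bounds match under the hypotheses of Corollary 4(b) whenever $W_k=\tilde O(k+n/k^2)$. That problem remains open for general graphs.

## A Preliminary Lemmas

Throughout the proofs we rescale so that $\mu=\sigma=1$.

Given vertex weights $s\ge0$ and a threshold $\delta>0$, a **fragment** is either a single vertex or a connected set $F$ with $s(F)<\delta$.

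**Lemma 6.** A connected set $C$ with $s(C)\ge\delta$ can be partitioned into connected **pieces** $P$ with $s(P)\ge\delta$, each a disjoint union of at most $d+2$ fragments.

*Proof.* Root a spanning tree of $C$. Repeatedly remove a deepest vertex whose current subtree has weight at least $\delta$, together with that subtree. The removed set consists of one vertex and at most $d$ subtrees of weight below $\delta$. Any final remainder is a fragment adjacent to the last piece, and we add it to that piece. ∎

**Lemma 7.** Let $\omega\neq0$ and $H=H_\omega$.

(a) $H$ is symmetric, positive semidefinite and entrywise nonnegative, with row sums $\omega$.

(b) The form $\mathcal E_H(f)=\frac12\sum_{u,v}H_{uv}(f(u)-f(v))^2$ equals $\min_g\{\mathcal E(g)+\|g-f\|_\omega^2\}$. Hence $\mathcal E_H\le\mathcal E$. Moreover $0\le g_S\le1$ and

$$H(\partial S)=\mathcal E(g_S)+\|g_S-\mathbf 1_S\|_\omega^2.\tag{3}$$

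(c) If $\omega'\ge\omega\mathbf 1_U$, then $H(X\cap U,U\setminus X)\le H_{\omega'}(\partial X)$ for every $X$.

*Proof.* The matrix $\mathcal L+\Omega$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative and, by the resolvent identity, entrywise nonincreasing in $\omega$. Also $(\mathcal L+\Omega)\mathbf 1=\Omega\mathbf 1$. This gives (a) and $0\le g_S\le1$.

The minimum in (b) is attained at $(\mathcal L+\Omega)^{-1}\Omega f$ and equals $f^T(\Omega-H)f=\mathcal E_H(f)$.

For (c), $H\le H_{\omega\mathbf 1_U}$ entrywise on $U\times U$, and the minimum in (b) is nondecreasing in the weighting. ∎

We write $M_S=\{v:|g_S(v)-\mathbf 1_S(v)|\ge1/4\}$, so that $\omega(M_S)\le16\|g_S-\mathbf 1_S\|_\omega^2$.

## B Proof of Theorem 3

We begin with a change-of-measure bound of the kind used in [3].

**Lemma 8.** Let $C$ be a random set, and suppose that some $p\in\mathbb R^n$ satisfies $\mathbb E\,(b^T(\mathbf 1_C-p))^2\le\kappa\|b\|^2$ for all $b$. Suppose each fixed answer is correct with probability at most $1/4$. Then a procedure that is correct with probability at least $1/2$ has $m\ge1/(4\kappa)$.

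*Proof.* Let $\mathbb P_p$ be the law of the transcript when the signal is $p$. By the chain rule,

$$\mathrm{KL}(\mathbb P_p\|\mathbb P_{\mathbf 1_C})=\tfrac12\,\mathbb E_p\sum_i(a_i^T(\mathbf 1_C-p))^2 .$$

The law $\mathbb P_p$ does not depend on $C$, so the average of this divergence over $C$ is at most $\kappa m/2$. By the inequalities of Pinsker and Jensen, the success probability is at most $\frac14+\frac12\sqrt{\kappa m}$. ∎

Lemma 6 with unit weights and threshold $k$ yields $N\ge n/((d+2)k)$ disjoint connected sets, which we trim to size exactly $k$. If $N\ge4$, apply Lemma 8 to a uniformly random one, with $p=0$ and $\kappa=k/N$. If $N<4$, then $n/k^2=O(1)$. In either case

$$1+m\gtrsim n/k^2.\tag{4}$$

It remains to show $m\gtrsim\lambda/L^7$ whenever $\omega$ is $\lambda$-linked and $\sum_v\sqrt{\omega(v)}\ge k\lambda$. By (4) we may assume, for a large constant $c_1$, that

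$$\lambda\ge c_1(L^7+n/k^2).\tag{5}$$

Cauchy–Schwarz then gives $\omega(V)\ge k^2\lambda^2/n\ge2\lambda$.

Replace $\omega$ by $\max\{\omega,n^{-2}\}$. This adds total weight at most $1/n$, while $\operatorname{Cap}(A,B)\ge1/n$ for nonempty $A$ and $B$. So the inequality of Definition 1 still holds with its left side doubled.

Put $H=H_\omega$. Given $S$, take $A=\{g_S\ge3/4\}$ and $B=\{g_S\le1/4\}$. Then $\operatorname{Cap}(A,B)\le4\mathcal E(g_S)$, and the sets $Z$, $S\setminus A$ and $S^c\setminus B$ all lie in $M_S$. Hence $8\mathcal E(g_S)+3\omega(M_S)\ge\min\{\omega(S),\omega(S^c),\lambda\}$, and (3) gives

$$H(\partial S)\ge\tfrac1{48}\min\{\omega(S),\omega(S^c),\lambda\}.\tag{6}$$

### B.1 Decomposing a Linked Weighting

**Lemma 9.** There are nonnegative weightings with $\nu_1+\dots+\nu_N=\omega$ and $\lambda\le\nu_j(V)<2\lambda$ such that the following hold. Write $\bar f_j$ for the $\nu_j$-mean of $f$, and put $\pi_j=\nu_j/\omega$ and $\Gamma_{jl}=\pi_j^TH\pi_l$.

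(a) For every $f$, $\ \sum_j\|f-\bar f_j\|_{\nu_j}^2+\sum_{j,l}\Gamma_{jl}(\bar f_j-\bar f_l)^2\lesssim L^3\mathcal E(f)$.

(b) The graph $\Gamma$ has row sums $\nu_j(V)$, and each of its cuts has weight at least $\lambda/192$.

*Proof.* Call $S$ a *hub* if $\omega(S)\ge\lambda$ and

$$H(X,S\setminus X)\ge\tfrac1{192L}\min\{\omega(X),\omega(S\setminus X)\}\quad\text{for all }X\subseteq S .$$

Take a maximal family of disjoint hubs, and let $U$ be the set of remaining vertices.

*Every subset of $U$ has large boundary.* Let $X\subseteq U$. Since $X$ contains no hub, we can split it along violating cuts until all parts have weight below $\lambda$, as in [15]. Each vertex is on the lighter side at most $L$ times, so the total weight cut is at most $\omega(X)/192$. Summing (6) over the final parts gives

$$H(\partial X)\ge\omega(X)/48-2\omega(X)/192=\omega(X)/96 .$$

In particular a hub exists. Cheeger's inequality, in its Dirichlet and ordinary forms, now gives

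$$\|f\|_\omega^2\lesssim\mathcal E_H(f)\ \text{ if $f$ vanishes off }U,\qquad \sum_{\text{hubs }S}\|f-\bar f_S\|^2_{\omega\mathbf 1_S}\lesssim L^2\mathcal E_H(f),\tag{7}$$

where $\bar f_S$ is the $\omega$-mean of $f$ on $S$.

*Assigning vertices to hubs.* Let $X_t$ be the reversible chain with transition matrix $\Omega^{-1}H$, and let $\tau\ge0$ be its first time in a hub. By (7) and Lemma 7(a), the chain killed outside $U$ has norm at most $1-c$ on $\ell_2(\omega)$, for a constant $c>0$. Thus $\mathbb P_v(\tau>t)\le n^{3/2}(1-c)^t$, and so $\mathbb E_v\tau=O(L)$.

Start the chain from the measure $\omega$. By reversibility, its occupation of $v\in U$ before time $\tau$ is $\omega(v)\mathbb E_v\tau\lesssim L\omega(v)$. Consequently the measure of $X_\tau$ is at most $O(L)\,\omega$.

For each hub $S$, put $\nu_S(v)=\omega(v)\mathbb P_v(X_\tau\in S)$. This has mass at least $\lambda$. Divide it into equal copies with mass in $[\lambda,2\lambda)$. These copies are the $\nu_j$.

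*Part (a).* Let $\tilde f(v)=\mathbb E_vf(X_\tau)$. This function is harmonic on $U$ and equals $f$ elsewhere, so $\mathcal E_H(f)=\mathcal E_H(\tilde f)+\mathcal E_H(f-\tilde f)$. With $S$ the hub containing $X_\tau$, write

$$f(X_0)-\bar f_S=(f-\tilde f)(X_0)+\big(\tilde f(X_0)-\tilde f(X_\tau)\big)+\big(f(X_\tau)-\bar f_S\big).$$

We bound the second moments of the three terms under the initial measure $\omega$.

- The first is $O(\mathcal E_H(f))$ by (7).
- The second is a sum of martingale increments, so the occupation bound gives $O(L\mathcal E_H(\tilde f))$.
- The third is $O(L^3\mathcal E_H(f))$ by (7) and the bound on the measure of $X_\tau$.

Means minimize squared error and $\mathcal E_H\le\mathcal E$, so the first sum in (a) is $O(L^3\mathcal E(f))$. For the second sum, use

$$(\bar f_j-\bar f_l)^2\le3(\bar f_j-f(u))^2+3(f(u)-f(v))^2+3(f(v)-\bar f_l)^2$$

and sum against $\pi_j(u)H_{uv}\pi_l(v)$.

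*Part (b).* The row sums follow from $\sum_l\pi_l=\mathbf 1$. Let $\chi$ be the sum of the $\pi_j$ on one side of a cut. The weight of the cut is

$$\chi^TH(\mathbf 1-\chi)=\sum_v\omega(v)\chi(v)(1-\chi(v))+\mathcal E_H(\chi).$$

We are done unless the sum on the right is below $\lambda/8$. In that case both $\{\chi\ge3/4\}$ and $\{\chi\le1/4\}$ have weight at least $\lambda/2$, because $\omega\chi$ and $\omega(1-\chi)$ each have mass at least $\lambda$. Since $\chi(u)(1-\chi(v))\ge(\chi(u)-\chi(v))_+$, the cut has weight at least $\int_{1/4}^{3/4}H(\partial\{\chi>t\})\,dt$. By (6) this is at least $\lambda/192$. ∎

### B.2 Routing

The next lemma is an operator-norm version of the flow–metric duality in [7, 19]. We use Bourgain's theorem [8]: every $n$-point metric embeds in Euclidean space with distortion $O(L)$.

**Lemma 10.** Let demands $\Delta_{uv}\ge0$ satisfy $\Delta_{uu}\le\kappa$ and $\sum_{u,v}\Delta_{uv}(f(u)-f(v))^2\le\kappa\,\mathcal E(f)$ for all $f$. Then there are random paths $\gamma_{uv}$ from $u$ to $v$ in $G$, viewed as vertex sets, with

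$$\sum_{u,v}\Delta_{uv}\,\mathbb E\,w(\gamma_{uv})^2\lesssim\kappa L^2\|w\|^2\quad\text{for all }w .$$

*Proof.* By the minimax theorem, it suffices to show that for each positive semidefinite $\Sigma$ of trace one there are paths with $\sum\Delta_{uv}\mathbf 1_{\gamma_{uv}}^T\Sigma\mathbf 1_{\gamma_{uv}}\lesssim\kappa L^2$.

Put $w(v)=\sqrt{\Sigma_{vv}}$, so that $\|w\|=1$ and $\mathbf 1_\gamma^T\Sigma\mathbf 1_\gamma\le w(\gamma)^2$. Use shortest paths for the edge lengths $w(u)+w(v)$. The terms with $u=v$ contribute at most $\kappa$. For $u\ne v$, we have $w(\gamma_{uv})\le\operatorname{dist}(u,v)$.

Take a Euclidean embedding $\Phi$ with $\operatorname{dist}(u,v)\le\|\Phi(u)-\Phi(v)\|\le O(L)\operatorname{dist}(u,v)$. Applying the hypothesis to each coordinate of $\Phi$ gives

$$\sum_{u,v}\Delta_{uv}\operatorname{dist}(u,v)^2\lesssim\kappa L^2\sum_{uv\in E}(w(u)+w(v))^2\le2d\kappa L^2 .\qquad∎$$

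### B.3 The Hard Distribution

Draw independent *anchors* $Y_j\sim\nu_j/\nu_j(V)$. Partition $V$ by Lemma 6 with $s=\sqrt\omega$ and threshold $1$. Each piece has $1\le s(P)\le d+2$. So there are at least $k\lambda/(d+2)$ pieces, and $|P|\,\omega(P)\ge1$ for each of them.

Activate the following *requests* independently of each other and of the anchors. Here $c_2$ is a large constant.

- A pair $j<l$ is active with probability $\min\{1,c_2L\Gamma_{jl}/\lambda\}$. It asks for a path from $Y_j$ to $Y_l$.
- A piece $P$ is active with probability $2(d+2)/(\lambda|P|)$. It selects $(v,j)$, where $v\in P$, with probability $\nu_j(v)/\omega(P)$. It asks for a path from $v$ to $Y_j$.

A given $(v,j)$ is requested with probability $O(\nu_j(v)/\lambda)$. By Lemma 9(b), the expected number of active requests at each anchor is therefore $O(L)$.

Let $\Delta_{uv}$ be the expected number of active requests with endpoints $(u,v)$. Then $\Delta_{uu}\lesssim L/\lambda$. Independence of the anchors and Lemma 9(a) give

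$$\sum_{u,v}\Delta_{uv}(f(u)-f(v))^2\lesssim\frac L\lambda\Big(\sum_j\|f-\bar f_j\|_{\nu_j}^2+\sum_{j,l}\Gamma_{jl}(\bar f_j-\bar f_l)^2\Big)\lesssim\frac{L^4}\lambda\mathcal E(f).$$

Route the requests independently according to Lemma 10. For an active request $e$, let $C_e$ be its path, together with its piece if it has one. For an inactive request let $C_e=\emptyset$. Set $C=\bigcup_eC_e$. Lemma 10 and the bound $w(P)^2\le|P|\,\|w\mathbf 1_P\|^2$ give, for all $w\ge0$,

$$\sum_e\mathbb E\,w(C_e)^2\lesssim L^6\|w\|^2/\lambda.\tag{8}$$

Taking $w=\mathbf 1_{\{v\}}$ and using (5) shows that $\mathbb P(v\in C)\le1/4$ for every $v$.

*The set $C$ lies in $\mathcal C_k$ with probability at least $3/4$.* It is connected whenever the active pairs connect $\{1,\dots,N\}$. For each integer $t\ge1$, at most $N^{2t}\le n^{2t}$ cuts of $\Gamma$ have weight at most $t$ times the minimum [16]. By Lemma 9(b), the probability that some cut has no active pair is at most

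$$\sum_{t\ge1}n^{2(t+1)}e^{-c_2Lt/192}\le1/8 .$$

The total size of the active pieces has mean at least $2k$. Its variance is at most $2(d+2)n/\lambda$, which is at most $k^2/8$ by (5). So it falls below $k$ with probability at most $1/8$.

*The covariance is small.* The set $C$ is a function of independent variables, namely the anchors and one seed per request. The seed determines whether the request is active, its choice of $(v,j)$, and a path for every possible pair of endpoints.

Fix $b$ and put $w=|b|$. Resampling the seed of $e$ changes only $C_e$. Resampling $Y_j$ changes only the sets $C_e$ of the active requests at anchor $j$, which we denote by $e\sim j$. The Efron–Stein inequality gives

$$\operatorname{Var}(b^T\mathbf 1_C)\le2\sum_e\mathbb E\,w(C_e)^2+2\sum_j\mathbb E\Big(\sum_{e\sim j}w(C_e)\Big)^2 .$$

Each square in the last sum is at most $N_j\sum_{e\sim j}w(C_e)^2$, where $N_j$ counts the active requests at $j$. For fixed $e$, the number of *other* active requests at $j$ has mean $O(L)$ and is independent of the anchors and of the seed of $e$. Each request meets at most two anchors. By (8),

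$$\operatorname{Var}(b^T\mathbf 1_C)\lesssim L^7\|b\|^2/\lambda .$$

A procedure as in the theorem succeeds under this distribution with probability at least $\frac23\cdot\frac34=\frac12$. Lemma 8 with $p=\mathbb E\mathbf 1_C$ gives $m\gtrsim\lambda/L^7$. ∎

## C Proof of Theorem 2

### C.1 One Round of Sensing

Put $\eta=1/(50L^2)$ and $\delta=c_0/L^3$, where $c_0\le1/4$ is a small constant. Given $\omega$, fragments and pieces now refer to $s=\sqrt\omega$ and this threshold $\delta$. Every fragment has $\operatorname{dist}_\omega$-diameter below $2\delta$. For $w\ge0$, define the *visibility*

$$\operatorname{vis}_\omega(w)=\max\Big\{\sum_jw(F_j)^2:\ F_j\subseteq C^\star\text{ are disjoint fragments}\Big\}.$$

By Lemma 6 and Cauchy–Schwarz, disjoint pieces inside $C^\star$ give $\operatorname{vis}_\omega(w)\ge\sum_Pw(P)^2/(d+2)$.

**Lemma 11.** There is a routine Sense$(\omega,w)$ that takes $O(L^6)$ nonadaptive measurements with the following guarantee. If its budget $m_0$ is at least a large constant times $L^6\|w\|^2/\operatorname{vis}_\omega(w)$, then with probability at least $1-5\eta$ it returns a vertex $v$ with $\operatorname{dist}_\omega(v,C^\star)<1$.

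*Proof.* The routine combines a random partition with precision sampling [2] and a random-sign sketch [10].

Every $n$-point pseudometric has an efficiently samplable partition into cells of diameter below $1$ that splits any given ball of radius $t$ with probability $O(tL)$ [6]. Sample such a partition. For small $c_0$, each fragment is split with probability at most $\eta/2$.

For each cell $B$, draw $u_B$ uniformly from $\{1/n,2/n,\dots,1\}$, so that $\mathbb E\,u_B^{-1}\le L$. Put $b_B=w(B\cap C^\star)$ and $z_B=b_B/\sqrt{u_B}$. Each of the following four events fails with probability at most $\eta$:

$$\|b\|^2\ge\tfrac12\operatorname{vis}_\omega(w),\qquad \sum_B\frac{\|w\mathbf 1_B\|^2}{u_B}\le\frac{L\|w\|^2}\eta,\qquad \|z\|^2\le\frac{L\|b\|^2}\eta,\qquad \max_Bz_B^2\ge\eta\|b\|^2 .$$

The first three claims follow from Markov's inequality. For the fourth, $\mathbb P(u_B>t)\le e^{1/n-t}$, so the failure probability is at most $e^{1-1/\eta}\le\eta$.

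Take $J$ measurements $a_j=\zeta\sum_B\xi_{jB}u_B^{-1/2}w\mathbf 1_B$. The $\xi_{jB}$ are independent random signs, and $\zeta$ is chosen to make the total energy $m_0$. Let $\hat z_B=(\zeta J)^{-1}\sum_j\xi_{jB}y_j$, and return any vertex of the cell that maximizes $\hat z_B$.

On the four events, $\hat z_B-z_B$ is centered and sub-Gaussian with variance proxy

$$\frac{\|z\|^2+\zeta^{-2}}{J}\le\frac{L\|b\|^2}{\eta J}+\frac{L\|w\|^2}{\eta m_0}.$$

Take $J$ to be a large constant times $L^6$. The proxy is then at most $\eta\|b\|^2/(8\ln(2n/\eta))$. So with probability at least $1-\eta$, every error is smaller than $\frac12\sqrt\eta\,\|b\|$. The maximizing cell then has $z_B>0$, and hence meets $C^\star$. ∎

### C.2 Analysis of the Hierarchy

**Lemma 12.** Build$(0)$ stops after polynomially many operations. Its output satisfies $\omega_T(V)\le1$, and every large block $S\in\mathcal P_i$ satisfies

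$$\min\{\omega_i(X),\omega_i(S\setminus X),\Lambda\}\le\frac{2\alpha}\phi H_i(X,S\setminus X)\quad\text{for all }X\subseteq S.\tag{9}$$

*Proof.* Consider the score $\Psi_i=\operatorname{rew}_i-\theta_i\operatorname{cut}_i$. It starts at $\psi_i(V)$ and never exceeds $n\psi_i(V)$. We show by downward induction on $i$ that it never decreases. In particular, $\operatorname{rew}_i\ge\theta_i\operatorname{cut}_i$ at all times.

In step 2, the heavier side has weight at least $\Lambda$. So $\operatorname{rew}_i$ grows by exactly $\min\{\psi_i(Y),\psi_i(S\setminus Y)\}$, and the score increases.

For step 4, let $U$ be the union of the leaky blocks. By (2),

$$\omega_i\mathbf 1_U\le\omega_{i+1}\le\omega_i\mathbf 1_U+\nu,\qquad \nu=\sum_{S\text{ sealed}}\big(\omega_i\mathbf 1_{S\setminus I_i}+64|\nabla g_S|^2\big).$$

By (3), the term for $S$ has mass at most $128H_i(\partial S)$. Hence $\nu(V)\le256\operatorname{cut}_i$. The refinement has three effects on the score.

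- It adds the rewards of the new blocks. Subadditivity of $\min\{\cdot,\Lambda\}$ gives $\psi_{i+1}(X)\le\phi\nu(X)+\sum_{S\text{ leaky}}\psi_i(X\cap S)$. Summing over $X\in\mathcal P_{i+1}$ shows that these rewards total at least $\operatorname{rew}_{i+1}-256\phi\operatorname{cut}_i$.
- It removes the rewards of the leaky blocks. There are at most $2\operatorname{cut}_i/\Lambda$ of these, so the loss is at most $2\phi\operatorname{cut}_i$.
- It increases $\operatorname{cut}_i$ by at most $\operatorname{cut}_{i+1}$, by Lemma 7(c) summed over $X\in\mathcal P_{i+1}$.

We have $\operatorname{cut}_{i+1}\le\operatorname{rew}_{i+1}/\theta_{i+1}$ and $\operatorname{cut}_i\le\operatorname{rew}_i$. A refinement occurs only when $\operatorname{rew}_{i+1}>\operatorname{rew}_i/L$. The gain is therefore at least

$$\operatorname{rew}_{i+1}-\theta_i\operatorname{cut}_{i+1}-258\phi\operatorname{cut}_i\ \ge\ \frac{\operatorname{rew}_{i+1}}{2L}-\frac{\operatorname{rew}_i}{4L^2}\ \ge\ \frac{\operatorname{rew}_i}{4L^2}\ \ge\ \frac{\Psi_i}{4L^2}.$$

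If $\omega_i=0$, then $\omega_{i+1}=0$ and no refinement occurs. Otherwise $\Psi_i>0$, so each call makes $O(L^3)$ refinements and at most $n$ splits. Since $L^T\le nL$, the total number of calls is $O(L^3)^T=n^{O(1)}$.

At termination, $\operatorname{rew}_T\le L^{-T}\operatorname{rew}_0\le\phi$. As $\Lambda>1$, this forces $\omega_T(V)\le1$.

Finally, the function $X\mapsto\min\{\psi_i(X),\psi_i(S\setminus X)\}$ is invariant under complement and subadditive under symmetric difference. When step 2 stops, it is at most $2H_i(Y,S\setminus Y)$ on every listed set $Y$. Now (1) gives (9). ∎

### C.3 The Probes

Fix a level $i<T$ and a sealed block $S$. Put $s=\sqrt{\omega_i}$ and $\omega_S=\omega_i\mathbf 1_S$. For each power of two $t\in[1,k]$, let $q_t$ minimize

$$\mathcal E(q)+\|1-q\|_{\omega_S}^2+t^{-2}\|q\|^2,$$

and let $Q_t$ be the minimum value. The electrical width enters the upper bound only through the next lemma.

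**Lemma 13.** We have $0\le q_t<1$. If $S$ is large and $\lambda>W_k$, then $Q_t\le Kk\lambda/t$.

*Proof.* Write $q=q_t$ and $\beta=t^{-2}q$. The optimality condition is $\mathcal Lq=\omega_S(1-q)-\beta$. Equivalently, the matrix $\mathcal L+\operatorname{diag}(\omega_S)+t^{-2}I$ maps $q$ to $\omega_S$ and maps $1-q$ to $t^{-2}\mathbf 1$. Its inverse is nonnegative, so $0\le q<1$. Pairing the optimality condition with $q$ and with $\mathbf 1$ gives $Q_t=\beta(V)$.

We show that $\omega^+=\omega_S+\beta$ becomes $\lambda$-linked after division by $K^2$. For positive $y$, Picone's inequality states that

$$(f(u)-f(v))^2\ge(y(u)-y(v))\Big(\frac{f(u)^2}{y(u)}-\frac{f(v)^2}{y(v)}\Big).$$

Sum it over the edges with $y=1-q$. Since $\mathcal Ly=\beta-\omega_Sy$ and $y\le1$, we obtain

$$\|f\|_\beta^2\le\mathcal E(f)+\|f\|^2_{\omega_S}\quad\text{for all }f.\tag{10}$$

Fix a partition $A,Z,B$. Let $f$ attain $\operatorname{Cap}(A,B)$, and put $\Xi=\operatorname{Cap}(A,B)+\omega_S(Z)$. Applying (10) to $f$ and to $1-f$ gives

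$$\omega^+(A)\le2\omega_S(A)+\Xi,\qquad \omega^+(B)\le2\omega_S(B)+\Xi .$$

By Lemma 7(c) and 7(b), $H_i(A\cap S,S\setminus A)\le\mathcal E(f)+\|f-\mathbf 1_A\|^2_{\omega_S}\le\Xi$. Combining these bounds with (9),

$$\min\{\omega^+(A),\omega^+(B),\Lambda\}\le(4\alpha/\phi+1)\,\Xi\le K\big(\operatorname{Cap}(A,B)+\omega^+(Z)\big).\tag{11}$$

To remove the factor $K$, we truncate. For $j=0,\dots,K-1$, let $f_j=\min\{1,(Kf-j)_+\}$. The sets $\{f_j=1\}$ contain $A$, and the sets $\{f_j=0\}$ contain $B$. The sets $\{0<f_j<1\}$ are disjoint subsets of $Z$. Also $\sum_j\mathcal E(f_j)\le K^2\mathcal E(f)$. Averaging (11) over these $K$ partitions gives

$$\min\{\omega^+(A),\omega^+(B),K^2\lambda\}\le K^2\operatorname{Cap}(A,B)+\omega^+(Z).$$

So $\omega^+/K^2$, which is at most $1$, is $\lambda$-linked. Since $\lambda>W_k$, it follows that $\sum_v\sqrt{\omega^+(v)}<Kk\lambda$. Finally, $\beta\le t^{-2}$ gives $\sqrt{\omega^+}\ge\sqrt\beta\ge t\beta$. Hence $tQ_t<Kk\lambda$. ∎

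Put $w_t=|\nabla q_t|+(1-q_t)s\mathbf 1_S+q_t/t$, so that $\|w_t\|^2\le6Q_t$. The probe of $S$ is

$$w_S=\frac1k\mathbf 1+|\nabla g_S|+s\mathbf 1_{M_S}+\begin{cases}\sum_t\sqrt{t/k}\;w_t&\text{if $S$ is large,}\\ s\mathbf 1_S&\text{otherwise.}\end{cases}$$

By (3), Lemma 13 and $H_i(\partial S)\le\Lambda$,

$$\|w_S\|^2=\tilde O(n/k^2+\lambda)\quad\text{whenever }\lambda>W_k.\tag{12}$$

**Lemma 14.** For every $\lambda\ge1$, if $C^\star$ has a vertex with $g_S>3/4$, then $\operatorname{vis}_{\omega_i}(w_S)\gtrsim\delta^2/L$.

*Proof.* If $C^\star$ is a fragment, the term $\frac1k\mathbf 1$ gives visibility at least $1$. Otherwise partition $C^\star$ into pieces. We are done if some piece has $|P|\ge k$, or has $|\nabla g_S|(P)+s(P\cap M_S)\ge\delta/2$. Assume that neither happens.

Then every piece has $s(P\setminus M_S)>\delta/2$. Also, $g_S$ varies by less than $\delta\le1/4$ on any piece and on the union of any two adjacent pieces.

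Suppose a piece has a vertex with $g_S>3/4$. Then $g_S>1/2$ on that piece and on its neighbors. Their vertices outside $M_S$ must therefore lie in $S$ and have $g_S>3/4$. Each piece has such a vertex, so by connectivity this propagates to all pieces. Hence $s(P\cap S)\ge\delta/2$ for every piece. This settles the case where $S$ is not large.

If $S$ is large, choose a power of two $t$ such that the pieces with $t\le|P|<2t$ cover at least $k/L$ vertices. There are at least $k/(2tL)$ such pieces, and each falls into one of three cases.

- If $q_t\ge1/3$ on $P$, then $q_t(P)/t\ge1/3$.
- If $q_t\le2/3$ on $P$, then the middle term of $w_t$ contributes at least $\delta/6$.
- Otherwise $|\nabla q_t|(P)\ge1/3$, because $P$ is connected.

Each of these pieces therefore has $w_S(P)^2\ge t\delta^2/(36k)$. Summing over them proves the lemma. ∎

### C.4 Finding an Active Vertex

Build a hierarchy for each power of two $\lambda\in[1,6n]$, and keep the one whose largest probe norm is smallest. Some candidate $\lambda$ lies in $(R_k,2R_k]$. By (12), all probes of the chosen hierarchy have squared norm $\tilde O(R_k)$.

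The top probe $\frac1k\mathbf 1+\sqrt{\omega_T}$ has squared norm at most $2n/k^2+2$, by Lemma 12. Its visibility is $\gtrsim\delta^2$, because $C^\star$ either is a fragment or contains a piece. So step 1 of Algorithm 2 returns a vertex with $\operatorname{dist}_{\omega_T}(v,C^\star)<1$, unless Sense fails.

Now suppose that $\operatorname{dist}_{\omega_{i+1}}(v,C^\star)<1$, and consider the open unit ball around $v$ in this pseudometric.

If the ball avoids $I_i$, then $\omega_{i+1}\ge\omega_i$ on it. The ball contains a shortest path from $v$ to $C^\star$, so $\operatorname{dist}_{\omega_i}(v,C^\star)<1$ already.

Otherwise the algorithm selects a vertex $u$ and a sealed block $S$ with $g_S(u)\ge7/8$. There is a walk from $u$ through $v$ to $C^\star$ of length below $2$, all of whose edges have length below $1$. The cap in (2) is inactive at the endpoints of these edges. So each edge $xy$ of the walk has length at least $16|g_S(x)-g_S(y)|$. The walk thus ends at a vertex of $C^\star$ with $g_S>3/4$. Lemmas 11 and 14 now give a vertex with $\operatorname{dist}_{\omega_i}(v,C^\star)<1$.

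There are at most $L$ calls to Sense, each needing energy $\tilde O(R_k)$. All of them succeed with probability at least $1-5\eta L=1-1/(10L)$. Distinct vertices have $\omega_0$-distance at least $2$, so the output is active. ∎

## D Proof of Corollary 4

**(a)** Find an active vertex by Theorem 2. Then test the neighbors of known active vertices one at a time, as in [22], until $k$ active vertices have been found. This takes at most $dk$ tests. With energy $O(L)$ per test, all of them are correct with probability at least $1-1/(10L)$.

**(b)** The proof of (4) used only sets of size exactly $k$, so (4) applies. It remains to show $m\gtrsim k$.

Apply Lemma 6 to the spanning tree, with unit weights and threshold $\lfloor k/(d+2)\rfloor\ge32$. The pieces are subtrees with at most $k$ vertices. Some piece $P$ contains a set $F$ of at least $|P|/4$ leaves of the spanning tree. The subtree $P\setminus F$ is adjacent to every vertex of $F$. Since $k\le n/2$, we can extend it, avoiding $F$, to a connected set $C_0$ of size $k-1$.

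Take $C=C_0\cup\{v\}$ with $v$ uniform in $F$. Lemma 8 with $p=\mathbf 1_{C_0}$ and $\kappa=1/|F|$ gives $m\gtrsim k$.

For a passive design, at least $n/8$ leaves $v$ have $\mathbb E\sum_ia_i(v)^2\le8m/n$. Repeat the construction using only these leaves, which gives $|F|\ge4$. The divergence in the proof of Lemma 8 is now at most $4m/n$, so $m\ge n/32$. ∎

## E Proof of Proposition 5

**(a)** Let $\omega$ be $\lambda$-linked with $\sum_v\sqrt{\omega(v)}\ge k\lambda$. We may assume (5), since otherwise $\lambda=\tilde O(1+n/k^2)$ already.

Let $\nu$ be one of the weightings from Lemma 9, normalized to a probability distribution. The demands $\Delta=\nu\otimes\nu$ satisfy Lemma 10 with $\kappa=O(L^3/\lambda)$. We obtain a random path $\gamma$ between two independent samples of $\nu$, with $\mathbb E\,w(\gamma)^2\lesssim L^5\|w\|^2/\lambda$.

Take $w(v)=\mathbb P(v\in\gamma)$. Then $\mathbb E\,w(\gamma)=\|w\|^2$, so $\|w\|^2\lesssim L^5/\lambda$. This quantity bounds the probability that two independent copies of $\gamma$ meet.

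Draw $2h$ independent terminals from $\nu$, and route the edges of $K_{h,h}$ between them independently. Suppose $\lambda$ exceeds a large constant times $h^4L^5$. Then with positive probability, any two edges with no common endpoint receive disjoint paths, which also makes the terminals distinct. By [7, Lemma 3.2], a bipartite graph of minimum degree at least two that has such a routing is a minor of $G$. Since $K_{h,h}$ has a $K_h$ minor, this is a contradiction. Hence $\lambda\lesssim h^4L^5$.

**(b)** *Lower bound.* If $k<n^{1/D}$, the term $n/k^2$ dominates and there is nothing to prove. Otherwise let $r=\lceil\frac14(n/k)^{1/(D-1)}\rceil$, $\omega\equiv1/(2r^2)$ and $\lambda=r^{D-2}/8$. Then $\sum_v\sqrt{\omega(v)}\ge k\lambda$, and we claim that $\omega$ is $\lambda$-linked.

Fix a partition $A,Z,B$, and let $f$ attain $\operatorname{Cap}(A,B)$. A box $Q$ with sides at most $r+1$ has spectral gap at least $r^{-2}$. So the energy of $f$ inside $Q$ is at least $\min\{|A\cap Q|,|B\cap Q|\}/(2r^2)$. There are three cases.

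- If $|Z|\ge r^D/4$, then $\omega(Z)\ge\lambda$.
- If every cube $Q$ of side $r$ has $|A\cap Q|\le|B\cap Q|$, then averaging over all cubes gives $\mathcal E(f)\ge\omega(A)$. The same holds with $A$ and $B$ exchanged.
- Otherwise, two cubes that differ by a unit shift have opposite weak majorities. Their union contains at least $3r^D/8$ vertices from each of $A$ and $B$, so $\mathcal E(f)\ge\lambda$.

Hence $W_k\ge r^{D-2}/8$.

*Upper bound.* Let $r$ now be the largest power of two not exceeding $\min\{k,(n/k)^{1/(D-1)}\}$. Use the weightings $\omega_j\equiv4^{-j}$ for $2^j\le r$.

At the top level the pieces of $C^\star$ have at least $\delta r$ vertices. So the probe $\mathbf 1$ has visibility $\gtrsim\delta rk$, and Sense needs energy $\tilde O(n/(rk))$.

If $\operatorname{dist}_{\omega_{j+1}}(v,C^\star)<1$, then $C^\star$ has a connected subset of $2^j$ vertices within $2^{j+1}$ steps of $v$. Take the probe equal to $2^{-j}$ on that ball and zero elsewhere. It has squared norm $O(2^{j(D-2)})$ and $\omega_j$-visibility $\gtrsim\delta^2$.

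By Lemma 11, localization is therefore possible with energy $\tilde O(n/(rk)+r^{D-2})$. Theorem 3 converts this into the stated bound on $R_k$.

**(c)** The Poincaré inequality gives $\operatorname{Cap}(A,B)\ge\frac{\lambda_2}2\min\{|A|,|B|\}$. So $\omega\equiv\min\{1,\lambda_2/2\}$ is $\lambda$-linked for every $\lambda$. ∎
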